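\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\boxtimes$\par\medskip}
\newenvironment{proof-of-claim}{\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\N}{{\sf N}}
\newcommand{\A}{{\sf A}}
\newcommand{\D}{{\sf D}}
\renewcommand{\P}{{\sf P}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ts}[1]{[\![#1]\!]}

\title{Shortest Definitions of the Defender's Blameworthiness\\ for a Fixed Order of Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao showed that, in a security game, the defender's blameworthiness for $p$ is definable through necessity and the attacker's blameworthiness. We consider games of perfect information in which the defender's single move is followed by several attackers moving in a fixed order, each with her own blameworthiness modality. The least number of occurrences of $p$ in a definition is exactly one plus the number of distinct subsequences of the order that have no two equal adjacent letters. For $n$ moves, this is $2n+1$ if two attackers alternate, grows like the Fibonacci numbers if three take turns, and is $2^n+1$ if all attackers are different. The lower bound allows arbitrary Boolean connectives. We also show that, for each fixed order, nested occurrences of the defender's modality can be eliminated at quasi-polynomial cost.
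\end{abstract}

\section{Introduction}

In this paper we study how much it takes to express one player's blameworthiness through that of the others. Following the principle of alternative possibilities~\cite{f69}, we call an agent blamable for a true statement if she had a strategy to make it false. Naumov and Tao~\cite{nt20} applied this principle to security games, where a defender moves and an attacker, having seen the move, responds. They write $\D\phi$ and $\A\phi$ for the blameworthiness of the two players, and $\N\phi$ for truth in all outcomes. Their axiomatization needs no axioms for $\D$ because of the equivalence
\begin{equation}\label{NT eq}
\D p\equiv p\wedge\neg\N(p\vee\A\neg p).
\end{equation}
Here $p\vee \A\neg p$ says that the defender's action has left $p$ possible. We ask whether this definition is optimal and how far it extends to longer games.

As an example, suppose that an airport faces an insider $a$ and an intruder $b$. The defender can post a guard at a service door, in which case no damage is done. If he does not, the game continues as in Figure~\ref{comb figure}. The insider decides whether to unlock the door, the intruder decides whether to plant a device, and the insider decides whether to trigger it. Statement $p$, ``the terminal is damaged'', is true only in outcome $0$.

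\begin{figure}[ht]
$$
\begin{array}{ccccccl}
\fbox{$v_3:a$}&\xrightarrow{\ \text{unlock}\ }&\fbox{$v_2:b$}&\xrightarrow{\ \text{plant}\ }&\fbox{$v_1:a$}&\xrightarrow{\ \text{trigger}\ }&0\;\;(p)\\[1mm]
\downarrow&&\downarrow&&\downarrow&&\\
3&&2&&1&&
\end{array}
$$
\caption{The attackers' responses when no guard is posted. The order of moves is $aba$.}\label{comb figure}
\end{figure}

To imitate~(\ref{NT eq}), we need a formula that holds in all four of these outcomes and fails when the guard is posted. Formula $p\vee\A_a\neg p$ holds in outcomes $0$ and $1$. In outcome $2$ neither attacker is blamable for $\neg p$, but formula $\beta=\A_b\neg(p\vee\A_a\neg p)$ is true there. Continuing in this way doubles the formula with each move. One can do better, because formula $\A_a\neg(p\vee\beta)$ covers outcomes $1$ and $3$ at once. In fact, in all games with order $aba$,
$$
\D p\equiv p\wedge\neg\N\big(p\vee\beta\vee\A_a\neg(p\vee\beta)\big).
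$$
Written in full, this definition has six occurrences of $p$ under $\N$. The word $aba$ also has six distinct subsequences without equal adjacent letters: $\epsilon$, $a$, $b$, $ab$, $ba$, and $aba$.

Let $S(\sigma)$ be the set of such subsequences of a word $\sigma$. Our main result is that, for every order $\sigma$ of the attackers' moves, the least number of occurrences of $p$ in a definition of $\D p$ through $\N$ and the individual attackers' modalities is {\em exactly}
$$
|S(\sigma)|+1.
$$
Figure~\ref{values figure} lists some values. In particular, definition~(\ref{NT eq}) is optimal, it extends to two attackers at linear cost, and for three attackers taking turns every definition is exponentially long. If the order may depend on the play, then the same lower bound holds and is tight up to squaring. With two attackers and no bound on the number of moves, no definition exists.

\begin{figure}[ht]
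\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccccc|c}
Number of attackers' moves & 1&2&3&4&5&6&$n$\\ \hline
One attacker & 3&3&3&3&3&3&$3$\\
Two attackers in turn & 3&5&7&9&11&13&$2n+1$\\
Three attackers in turn & 3&5&9&15&25&41&$2F_{n+2}-1$\\
All attackers different & 3&5&9&17&33&65&$2^n+1$
\end{tabular}
\caption{The least number of occurrences of $p$ in a definition of $\D p$. Here $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.}\label{values figure}
\end{center}
\end{figure}

We prove two further results. A small example confirms the conjecture in~\cite{nt20} that $\A$ is not definable through $\D$ and $\N$. Also, although each application of~(\ref{NT eq}) triples a subformula, nesting does not force exponential growth. For each fixed order, a formula of size $s$ with at most binary connectives has a $\D$-free equivalent of size $s^{O(\log s)}$.

Our semantics for the attackers is counterfactual responsibility in extensive form games, as formulated by Shi~\cite{s24} after~\cite{y19,bfm21}. Three lines of earlier work are closest to ours.
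\begin{enumerate}
\item Shi~\cite{s24} and Cui and Naumov~\cite{cn24} proved that counterfactual and seeing-to-it responsibility are not definable through each other in finite and in infinite games, respectively. They compare two notions of responsibility, while we compare different agents under one notion.
\item Shi~\cite{s24} showed that responsibility gaps disappear once one iterates responsibility for the gap. Jiang and Naumov~\cite{jn25} showed that $n$ iterations suffice for $n$ agents who move once each. Their backward induction is essentially the doubling construction above, and we reuse it in Lemma~\ref{cover lemma}. What is new in our upper bound is the deletion of disjuncts in Lemma~\ref{deletion lemma}.
\item Exponential lower bounds on the size of modal formulae are known in other settings~\cite{fhik13,dfhi14,fi17,bks24}, often by means of the games of Adler and Immerman~\cite{ai03}. The nearest is by Fern\'andez-Duque and Iliev~\cite{fi17}, who showed that topological closure is exponentially more succinct than the limit-point operator, even in the presence of the universal modality. We are not aware of earlier size bounds for responsibility modalities. To obtain an exact value, we attach a set of words to a subformula and show by an injection that there are no more words than occurrences of $p$.
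\end{enumerate}

\section{Syntax and Semantics}

We fix a set of attackers and a set of propositional variables that contains $p$. Language $\Phi$ is given by the grammar
$$
\phi:=q\;|\;f(\phi,\dots,\phi)\;|\;\N\phi\;|\;\A_a\phi,
$$
where $q$ is a variable, $a$ is an attacker, and $f$ is any Boolean function of any finite arity, including the constants $\top$ and $\bot$. Language $\Phi^+$ has modality $\D$ in addition. By $|\phi|_p$ we denote the number of occurrences of $p$ in $\phi$. Formulae are always written in full, without sharing of subformulae.

\begin{definition}\label{game definition}
A response tree is a rooted tree of finite height whose non-leaf nodes are labelled with attackers. A game is a tuple $(\mathcal D,\{T_d\}_{d\in\mathcal D},\pi)$, where
\begin{enumerate}
\item $\mathcal D$ is a nonempty set of the defender's actions,
\item $T_d$ are disjoint response trees, whose leaves are called outcomes,
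\item $\pi(q)$ is a set of outcomes for each variable $q$.
\end{enumerate}
\end{definition}

The {\em path to} an outcome $w$ of $T_d$ runs from the root of $T_d$ to $w$ and includes both ends. For a set $X$ of outcomes, the set $\win_a(X)$ of nodes from which attacker $a$ can force $X$ is defined by backward induction. A leaf belongs to it if it is in $X$. A node labelled with $a$ belongs to it if some child does. Any other node belongs to it if all its children do.

\begin{definition}\label{sat}
The relation $w\Vdash\phi$ and the truth set $\ts{\phi}=\{w\;|\;w\Vdash\phi\}$ are defined for outcomes $w$ of a game and formulae $\phi\in\Phi^+$ as follows:
\begin{enumerate}
\item $w\Vdash q$ if $w\in\pi(q)$,
\item Boolean connectives are evaluated by their truth tables,
\item $w\Vdash\N\phi$ if $w'\Vdash\phi$ for each outcome $w'$ of the game,
\item $w\Vdash\A_a\phi$ if $w\Vdash\phi$ and the path to $w$ contains a node of $\win_a(\{w'\;|\;w'\nVdash\phi\})$,
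\item $w\Vdash\D\phi$ if $w\Vdash\phi$ and there is $d\in\mathcal D$ such that $\phi$ is false in all outcomes of $T_d$.
\end{enumerate}
\end{definition}

An {\em order} is a finite word over the set of attackers. For a nonempty set $L$ of orders, an {\em $L$-game} is a game in which the labels on the path to each outcome spell a word in $L$. We write $\sigma$ in place of $\{\sigma\}$. For the one-letter order $a$, the $a$-games are precisely the security games of~\cite{nt20}, with the same semantics.

We write $u\sqsubseteq\sigma$ if $u$ is a subsequence of $\sigma$, not necessarily a contiguous one. A word is {\em reduced} if no two adjacent letters in it are equal. The empty word $\epsilon$ is reduced.

\begin{definition}
$S(L)$ is the set of all reduced words $u$ such that $u\sqsubseteq\sigma$ for some $\sigma\in L$.
\end{definition}

\begin{definition}
$\ell(L)$ is the least value of $|\phi|_p$ over all formulae $\phi\in\Phi$ such that $\ts{\phi}=\ts{\D p}$ in each $L$-game. If there is no such formula, then $\ell(L)=\infty$.
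\end{definition}

As in~\cite{nt20}, an attacker may have just one available action. A node with a single child belongs to $\win_a(X)$ exactly when its child does, whatever its label is. Thus, inserting such nodes changes the truth set of no formula. We call this {\em padding}.

The next theorem shows that definability can only go in one direction. For $\sigma=a$, it is the statement conjectured in~\cite{nt20}.

\begin{theorem}\label{converse theorem}
If attacker $a$ occurs in order $\sigma$, then no formula of $\Phi^+$ without modality $\A_a$ is equivalent to $\A_a p$ in all $\sigma$-games.
\end{theorem}
\begin{proof}
Consider a game with two response trees. The first is a single leaf $w_1$. The second is a node labelled with $a$ that has two leaves $w_2$ and $w_3$. Padding turns it into a $\sigma$-game. Let $\pi(p)=\{w_1,w_2\}$ and let all other variables be false everywhere. Then $w_1\nVdash\A_ap$ and $w_2\Vdash\A_ap$.

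Outcomes $w_1$ and $w_2$ agree on each formula without $\A_a$, by structural induction. Indeed, for $b\neq a$, a node of this game is in $\win_b(X)$ only if all leaves below it are in $X$, so $\A_b\psi$ is false everywhere. Formula $\N\psi$ has the same value in all outcomes. Formula $\D\psi$ has the same value in any two outcomes that agree on $\psi$.
\end{proof}

\section{Upper Bound}

In this section we construct the definitions of $\D p$. For a set $X$ of outcomes of a game, let $\cl_a(X)$ be the set of outcomes $w$ such that the path to $w$ meets $\win_a(X)$. By item 4 of Definition~\ref{sat},
\begin{equation}\label{frontier eq}
\ts{\A_a\neg\phi}=\cl_a(\ts{\phi})\setminus\ts{\phi}.
\end{equation}

\begin{lemma}\label{closure lemma}
Operator $\cl_a$ is monotone, $X\subseteq\cl_a(X)$, and $\cl_a(\cl_a(X))=\cl_a(X)$.
\end{lemma}
\begin{proof}
The first two properties are immediate. For the third, it suffices to show that if $v\in\win_a(\cl_a(X))$, then $v$ or one of its ancestors is in $\win_a(X)$. We use induction on the height of $v$. For a leaf, this is the definition of $\cl_a(X)$. Suppose that $v$ is not a leaf and that neither $v$ nor any of its ancestors is in $\win_a(X)$. By the induction hypothesis, each child of $v$ that is in $\win_a(\cl_a(X))$ is itself in $\win_a(X)$. Hence, $v\in\win_a(X)$, which is a contradiction.
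\end{proof}

We now define a formula $\gamma_\sigma$ for each order $\sigma$. It is a disjunction of $p$ and of one formula of the form $\A_b\neg\beta$ for each attacker $b$ who occurs in $\sigma$.

\begin{definition}\label{gamma definition}
Let $\gamma_\epsilon=p$ and $\gamma_{a\sigma}=\gamma'\vee\A_a\neg\gamma'$, where $\gamma'$ is obtained from $\gamma_\sigma$ by deleting the disjunct that starts with $\A_a$, if there is one.
\end{definition}

The next lemma shows that the deletion loses nothing.

\begin{lemma}\label{deletion lemma}
$\ts{\gamma_{a\sigma}}=\cl_a(\ts{\gamma_\sigma})$ in each game.
\end{lemma}
\begin{proof}
We use induction on the length of $\sigma$. By equation~(\ref{frontier eq}) and Lemma~\ref{closure lemma}, $\ts{\gamma_{a\sigma}}=\cl_a(\ts{\gamma'})$. If $a$ does not occur in $\sigma$, then $\gamma'=\gamma_\sigma$ and we are done.

Otherwise, let $\sigma=\sigma'a\sigma''$, where $a$ does not occur in $\sigma'$. The deleted disjunct is $\A_a\neg\beta$, where $\gamma_{a\sigma''}=\beta\vee\A_a\neg\beta$. By the induction hypothesis and Lemma~\ref{closure lemma},
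$$
\ts{\beta}\subseteq\ts{\gamma_{a\sigma''}}\subseteq\ts{\gamma_\sigma}=\ts{\gamma'}\cup\ts{\A_a\neg\beta}.
$$
Sets $\ts{\beta}$ and $\ts{\A_a\neg\beta}$ are disjoint by equation~(\ref{frontier eq}). Thus, $\ts{\beta}\subseteq\ts{\gamma'}$. Hence, $\ts{\A_a\neg\beta}\subseteq\cl_a(\ts{\beta})\subseteq\cl_a(\ts{\gamma'})$, and so
$$
\ts{\gamma'}\subseteq\ts{\gamma_\sigma}\subseteq\cl_a(\ts{\gamma'}).
$$
Therefore, $\cl_a(\ts{\gamma_\sigma})=\cl_a(\ts{\gamma'})$ by Lemma~\ref{closure lemma}.
\end{proof}

\begin{lemma}\label{count lemma}
$|\gamma_\sigma|_p=|S(\sigma)|$.
\end{lemma}
\begin{proof}
The disjunct $p$ accounts for the empty word. We show by induction that the disjunct starting with $\A_b$ has as many occurrences of $p$ as there are words in $S(\sigma)$ starting with $b$. When $\sigma$ is replaced with $a\sigma$, neither number changes for $b\neq a$. The words of $S(a\sigma)$ that start with $a$ are the words $au$, where $u\in S(\sigma)$ does not start with $a$. By the induction hypothesis, there are $|\gamma'|_p$ of them.
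\end{proof}

\begin{lemma}\label{cover lemma}
Let $T$ be a response tree of a game.
\begin{enumerate}
\item If $p$ is false in all outcomes of $T$, then so is $\gamma_\sigma$.
\item If $p$ is true in an outcome of $T$ whose path spells $\sigma$, then $\gamma_\sigma$ is true in all outcomes of $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma=a_n\dots a_1$, $X_0=\ts{p}$, and $X_j=\cl_{a_j}(X_{j-1})$. Then $\ts{\gamma_\sigma}=X_n$ by Lemma~\ref{deletion lemma}. If a set $X$ contains no outcome of $T$, then $\win_a(X)$ contains no node of $T$. This implies the first statement.

For the second, let $v_n,\dots,v_0$ be the path to the given outcome, so that $v_0\in X_0$ and $v_j$ is labelled with $a_j$ for $j\ge 1$. If all leaves of the subtree of $v_{j-1}$ are in $X_{j-1}$, then $v_{j-1}\in\win_{a_j}(X_{j-1})$. Thus, $v_j\in\win_{a_j}(X_{j-1})$, and all leaves of the subtree of $v_j$ are in $X_j$. The statement follows by induction.
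\end{proof}

\begin{theorem}\label{upper theorem}
$\ell(\sigma)\le|S(\sigma)|+1$ for each order $\sigma$. Also, $\ell(L)\le|S(L)|^2+1$ for each nonempty set of orders $L$ such that $S(L)$ is finite.
\end{theorem}
\begin{proof}
In a $\sigma$-game, by Lemma~\ref{cover lemma}, formula $\neg\N\gamma_\sigma$ is true exactly when $p$ is false throughout some response tree. Thus, $\D p\equiv p\wedge\neg\N\gamma_\sigma$, and the first bound follows from Lemma~\ref{count lemma}.

For the second bound, let $\gamma_L=\bigvee_{\tau\in S(L)}\gamma_\tau$. If $\sigma\in L$ and $\tau$ is obtained from $\sigma$ by merging equal adjacent letters, then $\tau\in S(L)$, and $\ts{\gamma_\tau}=\ts{\gamma_\sigma}$ by Lemma~\ref{closure lemma} and Lemma~\ref{deletion lemma}. Hence, in an $L$-game, by Lemma~\ref{cover lemma}, formula $\neg\N\gamma_L$ is true exactly when $p$ is false throughout some response tree. Thus, $\D p\equiv p\wedge\neg\N\gamma_L$. Finally, $|\gamma_L|_p\le|S(L)|^2$ by Lemma~\ref{count lemma}, because $S(\tau)\subseteq S(L)$ for each $\tau\in S(L)$.
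\end{proof}

\section{Lower Bound}

In this section we prove the matching lower bound in three steps. First, we describe how formulae without $\N$ behave on trees like the one in Figure~\ref{comb figure}. Next, we attach sets of words to these formulae and bound the sizes of the sets. Finally, we deal with modality $\N$.

\subsection{Combs and Components}

We call a formula of $\Phi$ {\em local} if it does not contain $\N$. The value of a local formula in an outcome depends only on the response tree of that outcome and on the valuation in this tree.

\begin{definition}
For any word $\tau=b_n\dots b_1$, where $n\ge 0$, the comb $C_\tau$ is the response tree with leaves $0,1,\dots,n$ and non-leaf nodes $v_1,\dots,v_n$. Node $v_i$ is labelled with $b_i$, and its children are leaf $i$ and node $v_{i-1}$, where $v_0$ stands for leaf $0$. Variable $p$ is true only in leaf $0$. All other variables are false everywhere.
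\end{definition}

Figure~\ref{comb figure} depicts $C_{aba}$. Whenever a word $\tau$ is fixed, $b_i$ denotes its $i$-th letter from the right, and $\tau_i$ denotes its suffix $b_i\dots b_1$. In particular, $\tau_0=\epsilon$.

The {\em default value} of a local formula $\psi$ is its value in the one-leaf tree in which all variables are false. Note that the default value of any local formula $\A_a\chi$ is false. By $\Delta_\tau(\psi)$ we denote the set of leaves of $C_\tau$ in which $\psi$ differs from its default value.

\begin{definition}\label{component definition}
An $a$-component is a local formula $\A_a\chi$ such that the default value of $\chi$ is true. A component is either $p$ or an $a$-component for some attacker $a$. The list of components of a local formula is defined recursively:
\begin{enumerate}
\item the list of a component consists of this component alone,
\item the list of a variable other than $p$ is empty,
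\item the list of $f(\psi_1,\dots,\psi_k)$ is the concatenation of the lists of $\psi_1,\dots,\psi_k$,
\item if the default value of $\chi$ is false, then the list of $\A_a\chi$ is the list of $\chi$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{component lemma}
If $\theta_1,\dots,\theta_k$ is the list of components of a local formula $\psi$, then $|\psi|_p=\sum_j|\theta_j|_p$ and $\Delta_\tau(\psi)\subseteq\bigcup_j\Delta_\tau(\theta_j)$ for each word $\tau$.
\end{lemma}
\begin{proof}
Both statements follow by induction along Definition~\ref{component definition}. In case 2, set $\Delta_\tau(\psi)$ is empty. In case 3, a formula has its default value in each leaf in which all its arguments have theirs. In case 4, sets $\Delta_\tau(\A_a\chi)$ and $\Delta_\tau(\chi)$ are the truth sets of these formulae in $C_\tau$, and $\A_a\chi$ implies $\chi$.
\end{proof}

\begin{definition}\label{reach definition}
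The reach $r_\tau(\theta)$ of an $a$-component $\theta=\A_a\chi$ in comb $C_\tau$ is the largest $m\ge 1$ such that $b_m=a$ and $v_m\in\win_a(\Delta_\tau(\chi))$. If there is no such $m$, then the reach is $0$.
\end{definition}

\begin{lemma}\label{reach lemma}
If $\theta=\A_a\chi$ is a component and $i\in\Delta_\tau(\theta)$, then $i\notin\Delta_\tau(\chi)$ and $r_\tau(\theta)\ge\max(i,1)$.
\end{lemma}
\begin{proof}
Formula $\theta$ is true in leaf $i$, and $\Delta_\tau(\chi)$ is the set of leaves in which $\chi$ is false. Thus, by item 4 of Definition~\ref{sat}, $i\notin\Delta_\tau(\chi)$ and the path to $i$ meets $\win_a(\Delta_\tau(\chi))$. The last node of the path that belongs to this set is not the leaf $i$. Hence, it is $v_m$ for some $m\ge\max(i,1)$. Its child on the path does not belong to the set. Therefore, $b_m=a$.
\end{proof}

\begin{lemma}\label{exit lemma}
If a component $\theta=\A_a\chi$ has reach $r>0$ in $C_\tau$, then there is a number $e$, where $0\le e\le r$, such that
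\begin{enumerate}
\item $e=0$ or $b_e=a$,
\item set $\Delta_\tau(\chi)$ contains $e$ and each $i$ such that $e<i\le r$ and $b_i\neq a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y=\Delta_\tau(\chi)$. We walk from $v_r$ towards $v_0$ while staying in $\win_a(Y)$. At a node $v_i$ with $i\ge 1$, we stop and take $e=i$ if $b_i=a$ and $i\in Y$. Otherwise, $v_{i-1}\in\win_a(Y)$, and if $b_i\neq a$, then also $i\in Y$. If the walk arrives at $v_0$, then $0\in Y$ and we take $e=0$.
\end{proof}

We call the number $e$ produced in this proof the {\em exit} of $\theta$ in $C_\tau$. Formula $p$ and components of reach $0$ have no exit.

\subsection{Words of a Component}

\begin{definition}\label{W definition}
Let $W(p)=\{\epsilon\}$. For an $a$-component $\theta$, let $W(\theta)$ be the set of all reduced words $u$ that start with $a$ and satisfy $u\sqsubseteq\tau_{r_\tau(\theta)}$ for at least one word $\tau$.
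\end{definition}

The next lemma is the core of the lower bound. Note that set $W(\theta)$ collects words from all combs at once.

\begin{lemma}\label{main lemma}
$|W(\theta)|\le|\theta|_p$ for each component $\theta$.
\end{lemma}
\begin{proof}
We use induction on the size of $\theta$. The statement is true for $\theta=p$. Let $\theta=\A_a\chi$, and let $\theta_1,\dots,\theta_k$ be the list of components of $\chi$. For any word $u$, let $\mu(u)$ be the number of indices $j$ such that $u\in W(\theta_j)$. By a {\em token} we mean a pair $(u,i)$ such that $1\le i\le\mu(u)$. By the induction hypothesis and Lemma~\ref{component lemma}, the number of tokens is
$$
\sum_j|W(\theta_j)|\le\sum_j|\theta_j|_p=|\theta|_p.
$$
Let $U=\{u\;|\;au\in W(\theta)\}$. The words in $U$ are reduced and do not start with $a$. It suffices to assign distinct tokens to them.

Call a word $\tau$ {\em regular} if $r_\tau(\theta)>0$ and $r_\tau(\theta_j)<r_\tau(\theta)$ for each $\theta_j\neq p$. Let $J$ be the set of all $u\in U$ such that $au\sqsubseteq\tau_{r_\tau(\theta)}$ for some regular word $\tau$.

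\begin{claim}\label{regular claim}
If $u\in J$, then $\mu(u)\ge 1$, or $\mu(au)\ge 1$, or $\mu(bu)\ge 2$ for some $b\neq a$.
\end{claim}
\begin{proof-of-claim}
Fix a regular word $\tau$ such that $au\sqsubseteq\tau_m$, where $m=r_\tau(\theta)$. All reaches and exits below are taken in $C_\tau$. Let $Y=\Delta_\tau(\chi)$, let $e_0$ be the exit of $\theta$, and let $e$ be the largest of $e_0$ and the exits of those $\theta_j$ that have one. Then $e\le m$ because $\tau$ is regular. By Lemma~\ref{exit lemma} applied to $\theta$,
\begin{equation}\label{Y eq}
e_0\in Y,\quad\mbox{and}\quad i\in Y \mbox{ whenever } \max(e,1)\le i\le m \mbox{ and } b_i\neq a.
\end{equation}
We also use the following observation.
\begin{quote}
$(*)$ Let $i\in Y$ and $i\ge e$. If $i=0$, then some $\theta_j$ is $p$. If $i>0$, then some $\theta_j$ is a $b_i$-component whose reach is at least $i$ and whose exit is less than $i$.
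\end{quote}
Indeed, $i\in\Delta_\tau(\theta_j)$ for some $j$ by Lemma~\ref{component lemma}. If $\theta_j=p$, then $i=0$. Otherwise, let $\theta_j=\A_c\chi'$. By Lemma~\ref{reach lemma}, its reach is at least $\max(i,1)$ and $i\notin\Delta_\tau(\chi')$. Its exit is at most $e$, and so at most $i$. Thus, item 2 of Lemma~\ref{exit lemma} implies that the exit is less than $i$ and that $b_i=c$. In particular, $i>0$. This proves $(*)$.

Let $h$ be the least number such that $u\sqsubseteq\tau_h$. Then $h\le m$. If $h=0$, then $u=\epsilon$. If $h>0$, then $u$ starts with $b_h$ by the minimality of $h$, and so $b_h\neq a$. There are three cases.

\noindent{\bf Case I:} $h\ge e$. If $h=0$, then $e=e_0=0$, and $0\in Y$ by~(\ref{Y eq}). Thus, some $\theta_j$ is $p$ by $(*)$, and $u\in W(\theta_j)$. If $h>0$, then $h\in Y$ by~(\ref{Y eq}). Thus, by $(*)$, some $\theta_j$ is a $b_h$-component of reach at least $h$, and again $u\in W(\theta_j)$. Therefore, $\mu(u)\ge 1$.

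\noindent{\bf Case II:} $h<e$ and $b_e=a$. Then $au\sqsubseteq\tau_e$. Some $\theta_j$ is an $a$-component of reach at least $e$. If $e=e_0$, this follows from~(\ref{Y eq}) and $(*)$. Otherwise, $e$ is the exit of some $\theta_j$, and it follows from item 1 of Lemma~\ref{exit lemma}. Therefore, $\mu(au)\ge 1$.

\noindent{\bf Case III:} $h<e$ and $b_e=b\neq a$. By item 1 of Lemma~\ref{exit lemma}, $e\neq e_0$. Thus, $e$ is the exit of some $\theta_j$, which is a $b$-component of reach at least $e$. At the same time, $e\in Y$ by~(\ref{Y eq}). Hence, by $(*)$, some $\theta_{j'}$ is a $b$-component of reach at least $e$ whose exit is less than $e$. Then $j'\neq j$. If $u$ starts with $b$, then $u\in W(\theta_j)$, and so $\mu(u)\ge 1$. Otherwise, $bu$ is a reduced subsequence of $\tau_e$. It belongs to both $W(\theta_j)$ and $W(\theta_{j'})$. Therefore, $\mu(bu)\ge 2$.
\end{proof-of-claim}

\begin{claim}\label{irregular claim}
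If $u\in U\setminus J$, then $\mu(au)\ge 1$ or $\mu(bau)\ge 1$ for some $b\neq a$.
\end{claim}
\begin{proof-of-claim}
Fix a word $\tau$ such that $au\sqsubseteq\tau_m$, where $m=r_\tau(\theta)$. Then $m>0$, but $\tau$ is not regular because $u\notin J$. Thus, for some attacker $b$, some $\theta_j$ is a $b$-component of reach $r\ge m$. If $b=a$, then $au\in W(\theta_j)$. If $b\neq a$, then $r>m$ because $b_r=b$ and $b_m=a$. Hence, $bau$ is a reduced subsequence of $\tau_r$, and so $bau\in W(\theta_j)$.
\end{proof-of-claim}

By Claim~\ref{regular claim} and Claim~\ref{irregular claim}, we can assign to each word $u\in U$ a token of one of the following four types, where $b\neq a$:
$$
\mbox{(i) } (u,1) \mbox{ with } u\in J,\qquad
\mbox{(ii) } (au,1),\qquad
\mbox{(iii) } (bu,2),\qquad
\mbox{(iv) } (bau,1) \mbox{ with } u\notin J.
$$
Within each type, the token determines $u$. Only tokens of type (iii) have the second coordinate $2$. Only tokens of type (ii) have a word that starts with $a$. Finally, if a token $(bau,1)$ of type (iv) also had type (i), then $bau\in J$. Since $au\sqsubseteq abau$, the regular word that witnesses $bau\in J$ would also witness $u\in J$, which is a contradiction. Therefore, distinct words receive distinct tokens.
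\end{proof}

\begin{lemma}\label{local lemma}
Let $S$ be a set of reduced words. If a local formula $\psi$ has default value false and is true in all leaves of $C_\tau$ for each $\tau\in S$, then $|\psi|_p\ge|S|$.
\end{lemma}
\begin{proof}
Let $\theta_1,\dots,\theta_k$ be the list of components of $\psi$. Consider any word $\tau\in S$ and let $n$ be its length. Then $n\in\Delta_\tau(\psi)$. Thus, $n\in\Delta_\tau(\theta_j)$ for some $j$ by Lemma~\ref{component lemma}. If $\theta_j=p$, then $n=0$ and $\tau=\epsilon\in W(\theta_j)$. If $\theta_j$ is an $a$-component, then $r_\tau(\theta_j)=n\ge 1$ by Lemma~\ref{reach lemma}. Hence, $\tau$ starts with $a$ by Definition~\ref{reach definition}, and again $\tau\in W(\theta_j)$. Therefore, $|S|\le\sum_j|W(\theta_j)|\le|\psi|_p$ by Lemma~\ref{main lemma} and Lemma~\ref{component lemma}.
\end{proof}

\subsection{Lower Bound Theorem}

\begin{theorem}\label{lower theorem}
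Let $L$ be a nonempty set of orders. If a formula $\phi\in\Phi$ is equivalent to $\D p$ in all finite $L$-games, then set $S(L)$ is finite and $|\phi|_p\ge|S(L)|+1$.
\end{theorem}
\begin{proof}
It suffices to prove that $|\phi|_p\ge|S|+1$ for each finite set $S\subseteq S(L)$ that contains $\epsilon$. Let $G$ be the game whose response trees are the combs $C_\tau$ for $\tau\in S$. Let $G'$ be obtained from $G$ by adding one more response tree, a single leaf $z$ in which all variables are false.

Up to padding, both are finite $L$-games. Indeed, for $\tau\in S$, fix an embedding of $\tau$ into some $\sigma\in L$. Insert the skipped letters of $\sigma$ along the path to leaf $0$. Above each leaf $i\ge 1$, insert the letters of $\sigma$ that follow the image of $b_i$. Then each path spells $\sigma$. Leaf $z$ is padded in the same way as $C_\epsilon$.

Let $w$ be the only leaf of $C_\epsilon$. Formula $\D p$ is false at $w$ in $G$, because each comb has a leaf in which $p$ is true. It is true at $w$ in $G'$. Hence, some subformula $\N\psi$ of $\phi$ has different values in the two games. Otherwise, by structural induction, the games would agree on each subformula of $\phi$ in all their common outcomes.

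Choose a shortest such subformula $\N\psi$. Each subformula of $\psi$ that starts with $\N$ has the same value in both games. Replace the outermost ones with the corresponding constants. The result is a local formula $\psi'$ that is equivalent to $\psi$ in both games. Being local, it has the same values in $G$ and $G'$ in their common outcomes. Thus, the values of $\N\psi$ can differ only if $\psi'$ is true in all outcomes of $G$ and false in $z$. The latter means that the default value of $\psi'$ is false. Hence, by Lemma~\ref{local lemma},
$$
|\psi|_p\ge|\psi'|_p\ge|S|.
$$

It remains to find an occurrence of $p$ in $\phi$ outside the scope of every $\N$. Suppose that there is none. Replace the outermost subformulae of $\phi$ that start with $\N$ with their values in $G'$. The result is a local formula without $p$ that is equivalent to $\phi$ in $G'$. Such a formula has the same value in the one-leaf trees $w$ and $z$. However, $w\Vdash\D p$ and $z\nVdash\D p$ in $G'$, which is a contradiction.
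\end{proof}

Theorem~\ref{upper theorem} and Theorem~\ref{lower theorem} together give our main result.

\begin{theorem}\label{main theorem}
$\ell(\sigma)=|S(\sigma)|+1$ for each order $\sigma$. For any nonempty set of orders $L$, formula $\D p$ is definable in language $\Phi$ over $L$-games if and only if $S(L)$ is finite, and in this case
$$
|S(L)|+1\le\ell(L)\le|S(L)|^2+1.
$$
\end{theorem}

\begin{corollary}\label{values corollary}
Let $\sigma$ be an order of length $n\ge 1$ in which $k$ attackers take turns cyclically. Then $\ell(\sigma)$ is equal to $3$ if $k=1$, to $2n+1$ if $k=2$, to $2F_{n+2}-1$ if $k=3$, and to $2^n+1$ if $k\ge n$.
\end{corollary}
\begin{proof}
Let $\sigma=a_n\dots a_1$. Let $f_j$ be the number of words in $S(a_j\dots a_1)$ that start with $a_j$, and let $f_j=0$ for $j\le 0$. Removing the first letter is a bijection from these words onto the remaining words of $S(a_j\dots a_1)$. Thus, $\ell(\sigma)=2f_n+1$ by Theorem~\ref{main theorem}. Sorting the remaining words by their first letter gives
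$$
f_j=1+f_{j-1}+\dots+f_{j-k+1}.
$$
In the four cases, the solution $f_n$ is $1$, $n$, $F_{n+2}-1$, and $2^{n-1}$, respectively.
\end{proof}

\begin{corollary}
Over games in which three attackers make at most $n$ moves in an arbitrary order, each definition of $\D p$ in $\Phi$ has at least $3\cdot 2^n-1$ occurrences of $p$. Over all finite games with two attackers, $\D p$ is not definable in $\Phi$.
\end{corollary}
\begin{proof}
There are $1+3(2^n-1)$ reduced words of length at most $n$ over three letters. There are infinitely many reduced words over two letters. Both statements now follow from Theorem~\ref{lower theorem}.
\end{proof}

\section{Nested Modalities}

By Corollary~\ref{values corollary}, any general definition of $\D\phi$ in the security games of~\cite{nt20} uses at least three copies of $\phi$. Eliminating $m$ nested occurrences of $\D$ one at a time therefore makes at least $3^m$ copies of the innermost subformula. In this section we show that this growth can be avoided.

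We split a formula at a subformula of intermediate size, as Spira~\cite{sp71} did for Boolean formulae. Berkholz, Kuske, and Schwarz~\cite{bks24} obtained a related elimination result for Boolean connectives in S5. The additional observation here is that, in any given game, an occurrence of $\D$ either changes nothing or makes its subformula false everywhere. The {\em size} of a formula is the number of nodes in its syntax tree.

\begin{theorem}\label{nested theorem}
Fix a nonempty set of orders $L$ such that $S(L)$ is finite. Each formula of $\Phi^+$ of size $s\ge 2$ whose connectives are at most binary is equivalent in all $L$-games to a formula of $\Phi$ of size $s^{O(\log s)}$ whose connectives are at most binary.
\end{theorem}
\begin{proof}
All connectives in this proof are at most binary. Let $\P\chi$ be the result of substituting $\chi$ for $p$ in formula $\neg\N\gamma_L$ from the proof of Theorem~\ref{upper theorem}. In each $L$-game, $\P\chi$ has the same value in all outcomes, and $\D\chi\equiv\chi\wedge\P\chi$. The size of $\P\chi$ is at most $c$ times that of $\chi$, where $c$ depends only on $L$. Thus, there is a least number $t(s)$ such that each formula of size at most $s$ has a $\D$-free equivalent of size at most $t(s)$.

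Let $\phi$ have size $s\ge 18$ and let $M=t(\lfloor 3s/4\rfloor)$. Start at the root of the syntax tree and keep moving to a largest immediate subformula until the size is at most $2s/3$. The subformula $\psi$ so reached has size at least $s/3-1/2$. Call the nodes visited before $\psi$ the {\em trunk}. Formula $\psi$ and each subformula that hangs off the trunk have size at most $3s/4$. Replace all of them with $\D$-free equivalents of size at most $M$. The resulting formula $\phi'$ has size at most $sM$ and contains $\D$ only on the trunk. Number these occurrences $\D_1,\dots,\D_r$ from the innermost to the outermost.

For $i\le r$, let $\chi_i$ be the argument of $\D_i$ in $\phi'$ with the symbols $\D_1,\dots,\D_{i-1}$ erased. Let $\chi_{r+1}$ be $\phi'$ with all $r$ symbols erased. Next, in the original formula $\phi$, replace the subformula that starts with $\D_i$ with $\bot$. This removes $\psi$, so the result has size at most $2s/3+3/2\le 3s/4$. Let $\eta_i$ be its $\D$-free equivalent of size at most $M$.

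Consider any $L$-game. If $\P\chi_1,\dots,\P\chi_{i-1}$ are all true in it, then, by induction on $i$, the argument of $\D_i$ has the same truth set as $\chi_i$. If, in addition, $\P\chi_i$ is false, then the subformula that starts with $\D_i$ is false everywhere, and so $\ts{\phi}=\ts{\eta_i}$. If all of $\P\chi_1,\dots,\P\chi_r$ are true, then $\ts{\phi}=\ts{\chi_{r+1}}$. Hence, $\phi$ is equivalent to the $\D$-free formula $\zeta_1$, where
$$
\zeta_{r+1}=\chi_{r+1},\qquad \zeta_i=(\P\chi_i\wedge\zeta_{i+1})\vee(\neg\P\chi_i\wedge\eta_i).
$$
The size of $\zeta_1$ is at most $sM+r(2csM+M+4)\le(2c+6)s^2M$. Because function $t$ is nondecreasing, for each $s\ge 18$,
$$
t(s)\le\max\big\{t(17),\;(2c+6)\,s^2\,t(\lfloor 3s/4\rfloor)\big\}.
$$
Iterating this inequality $O(\log s)$ times gives $t(s)\le s^{O(\log s)}$.
\end{proof}

\section{Conclusion}

We have found, for every fixed order of the attackers' moves, the exact number of occurrences of $p$ needed to define the defender's blameworthiness through necessity and the attackers' individual blameworthiness. The definition of Naumov and Tao is optimal by this measure. It remains short for two attackers, becomes exponentially long for three attackers taking turns, and has no analogue when two attackers can alternate without bound.

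Two questions remain open. When the order depends on the play, Theorem~\ref{main theorem} determines $\ell(L)$ only up to squaring, and we do not know whether $\ell(L)=|S(L)|+1$ whenever $S(L)$ is finite. We also do not know whether the bound in Theorem~\ref{nested theorem} can be made polynomial, even for games with a single attacker.

\end{document}
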